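\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\tF}{\widetilde F}
\newcommand{\hF}{\widehat F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\detp}{\det\nolimits_+}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

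\title{Benign population landscapes generically transfer\\ if and only if no critical point is fragile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, D\'iaz, and Jiang showed that robust phase retrieval has a benign population landscape and yet has spurious empirical minima at arbitrarily large sample sizes. They asked which weakly convex problems do inherit the geometry of their population objective. We give a necessary and sufficient condition, valid for piecewise smooth weakly convex losses under an arbitrarily small random linear tilt. At a population critical point, let $H$ be the Hessian of the expected loss along the active manifold, and let $A$ be the expected Hessian. Call the point \emph{fragile} if $A$ has a negative eigenvalue but is positive definite on $\ker(H-A)$. If no point is fragile, the empirical and population local minimizers correspond one to one with probability tending to one. Otherwise, any prescribed number of extra local minimizers appears with probability bounded away from zero. The criterion also suggests a repair. Replacing absolute residuals by Euclidean norms of pairs of residuals preserves sharpness and eliminates fragile points. For tilted phase retrieval, this leaves the two true solutions as the only local minimizers.
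\end{abstract}

\section{Introduction}
Local methods solve many nonconvex estimation problems, and the usual explanation is that the objective is \emph{benign}: it has no spurious local minima, and its other critical points are strict saddles. Given i.i.d.\ data $z_1,\dots,z_n$, there are two objectives to which this could refer,
\[
F(x)=\E f(x,z)\qquad\text{and}\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,z_i).
\]
For smooth losses it is enough to study $F$, because its nondegenerate critical points reappear in $F_n$ with the same index \cite{MBM}.

Weakly convex losses have a parallel theory of saddle avoidance \cite{DD,BHS}, but no parallel transfer principle. Wang, D\'iaz, and Jiang \cite{WDJ} recently explained why. For robust phase retrieval in dimension $d\ge4$, they proved that $F$ is benign while $F_n$ has a spurious local minimum with asymptotic probability at least $0.136$. They left open the general question behind their example.
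\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\itshape For which weakly convex losses does the empirical objective\\ inherit a benign population landscape?}}
\end{center}

We answer it for generic problems, in the sense customary in the theory of active strict saddles: both objectives are tilted by $-\ip{v,x}$, where $v$ has a density and may be as small as we like. Some genericity is needed for a class of losses this large; see Example~\ref{ex:tilt}.

\paragraph{Population objective.}
The answer depends on two matrices at each critical point,
\[
H=\nabla^2\,\E f\qquad\text{and}\qquad A=\E\,\nabla^2 f.
\]
For smooth losses they coincide. In general $K=H-A$ is positive semidefinite, and it measures the curvature produced by averaging kinks. A nondegenerate critical point is \emph{fragile} if $A$ has a negative eigenvalue and is positive definite on $\ker K$. The landscape of $F$ alone does not determine whether this happens.

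\paragraph{Empirical landscape.} We prove three main results.
\begin{enumerate}
\item (\textbf{Transfer}) If no critical point is fragile, then $F_n$ has one local minimizer for each local minimizer of $F$, and no others, with probability tending to one. The losses need only be weakly convex, with a moment condition.
\item (\textbf{Failure}) If the losses are piecewise smooth and some critical point is fragile, then for every $m$ the probability of at least $m$ extra local minimizers stays bounded away from zero. Both saddles and global minimizers can be fragile.
\item (\textbf{Repair}) Fragile points disappear when $|r_1|+|r_2|$ is replaced by $\sqrt{r_1^2+r_2^2}$ for pairs of independent residuals. The paired version of robust phase retrieval is still sharp and, with probability tending to one, has no local minimizers besides the true solutions.
\end{enumerate}
For nonlinear least absolute deviation regression we also obtain the dichotomy, apart from a boundary case, with no tilt.

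\paragraph{Intuition.}
Take $f(t,z)=|t-z|-\frac\beta2t^2$ with $z$ uniform on $[-1,1]$. Then $A=-\beta$, $K=1$, and $H=1-\beta$. The derivative of $F_n$ has slope $A$ between data points and jumps up by $2/n$ at each of them. Its slope looks like $H$ only at scales much larger than $1/n$. If $A<0$, this sawtooth can cross a level upward many times, whatever the sign of $H$. In several dimensions, a saddle is protected only by a direction of nonpositive curvature that the kinks do not cross, that is, a direction in $\ker K$.

\paragraph{Outline.}
After discussing related work, we collect background in Section~\ref{sec:prelim}, state the results in Section~\ref{sec:main}, and describe the arguments in Section~\ref{sec:strategy}. Section~\ref{sec:conclusion} lists limitations. The proofs are in the appendix.

\subsection*{Related work}
\paragraph{Population-to-empirical transfer.}
Transfer for smooth losses follows from uniform convergence of Hessians \cite{MBM}. Kac--Rice methods treat smooth models whose dimension is proportional to the sample size \cite{MS}. For weakly convex losses, the general results we know are first order: they give graphical or uniform convergence of subdifferentials \cite{DDg,Ruan}. Uniform convergence can fail even for convex losses \cite{TR}, and is restored by structural hypotheses \cite{TR2}. Such results locate empirical critical points without deciding which are local minimizers. The closest work is \cite{WDJ}. It identifies the mechanism by which kinks overcome negative curvature and quantifies it for one model, using a Kac--Rice formula and a local limit theorem.

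\paragraph{Nonsmooth landscapes.}
The population critical points of robust phase retrieval were found in \cite{DDP}. A smoothed version of the empirical objective is benign \cite{ZX}, but smoothing gives up the sharpness that drives fast local convergence \cite{DDMP}.

\paragraph{Generic tilts.}
Almost every tilt of a weakly convex semialgebraic function has only local minimizers and active strict saddles as critical points \cite{DD,DIL}. For such losses, the tilted empirical objective is therefore benign precisely when it has no spurious local minimizer. Changing variables from the tilt to the minimizer is familiar from objective perturbation \cite{CMS}. Our auxiliary Lemma~\ref{lem:decouple} is in the spirit of sample compression \cite{FW}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Basic notation.}
We write $\B_r$ for the closed ball of radius $r$ about zero, $|S|$ for Lebesgue measure, and $\sigma_\Lambda(h)=\max_{y\in\Lambda}\ip{y,h}$ for the support function of a compact convex set. The tilt of a function $g$ is $g^v=g-\ip{v,\cdot}$. For a symmetric matrix, $\detp$ is the determinant if the matrix is positive semidefinite and zero otherwise. Constants $c,C>0$ do not depend on $n$ and may change between lines.

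\paragraph{Nonsmooth analysis.}
A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex, and $x$ is critical if $0\in\partial g(x)$. We write $\nabla^2g(x)$ for the matrix in the second-order Taylor expansion at $x$. By Alexandrov's theorem it exists almost everywhere.

\begin{definition}[Active manifold \cite{DD,DL}]
A $C^2$ manifold $\cM$ through a critical point $\bar x$ of $g$ is \emph{active} if, near $\bar x$, the restriction $g|_\cM$ is $C^2$ and the subgradients of $g$ at points outside $\cM$ are bounded away from zero.
\end{definition}

\begin{definition}
A function $g$ is \emph{piecewise smooth} if there are countably many $C^2$ functions $g_j$, each defined on an open set, such that every $x$ satisfies $g(x)=g_j(x)$ for some $j$.
\end{definition}
This class contains all semialgebraic functions, by stratification. It is closed under sums, finite maxima, and precomposition with $C^2$ maps.

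\paragraph{Convex functions.} We use the area formula \cite{AFP} and three standard facts.
\begin{itemize}
\item[(F1)] If convex functions converge on a dense subset of an open ball to a finite convex function, then they converge locally uniformly, and limits of subgradients are subgradients \cite[Theorems~10.8 and 24.5]{R}. Thus closeness on a sufficiently fine finite set forces uniform closeness on a smaller ball. If the target is $C^1$, it also forces closeness of subgradients, uniformly over $C^1$-precompact families of targets.
\item[(F2)] The distributional Hessian of a convex $\phi$ is a positive semidefinite measure $D^2\phi=\nabla^2\phi\,dx+D^s\phi$, with $D^s\phi$ singular. The measure $h^\top D^s\phi\,h$ is the integral, over lines parallel to $h$, of the singular parts of the second derivatives of $\phi$ on these lines \cite[Section~3.11]{AFP}.
\item[(F3)] The Monge--Amp\`ere measure of a convex function on $\R^k$ is $\mathrm{MA}(\phi)(S)=|\partial\phi(S)|$. Its polarization $\mathrm{MA}(\phi_1,\dots,\phi_k)$ is a nonnegative measure. It is symmetric, linear in each entry under nonnegative combinations, and weakly continuous under locally uniform convergence. For smooth entries, its density is the mixed discriminant of the Hessians \cite[Theorem~4.3]{CLM}.
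\end{itemize}

\section{The second-order landscape of weakly convex risks}\label{sec:main}
\begin{assumption}\label{a:loss}
The loss is measurable in $z$ and $\E|f(0,z)|<\infty$. For each ball in $\R^d$ there is $\ell(z)$ with $\E\ell^2<\infty$ such that $f(\cdot,z)$ is $\ell(z)$-Lipschitz and $\ell(z)$-weakly convex on that ball.
\end{assumption}
\begin{assumption}\label{a:tilt}
The tilt $v$ has a density and is independent of the data. The set $\cX\subset\R^d$ is open and bounded. Almost surely, $F^v$ has no critical point on the boundary of $\cX$, and each of its critical points in $\cX$ has an active manifold.
\end{assumption}
Wherever $F$ is $C^2$, the whole space is an active manifold.

\subsection{Population landscape}
Let $\bar x$ be a critical point of $F^v$, and let $\psi$ be a $C^2$ parametrization of its active manifold with $\psi(\bar u)=\bar x$. Define
\begin{equation}\label{eq:HAK}
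H=\nabla^2(F^v\circ\psi)(\bar u),\qquad A=\E\,\nabla^2\bigl(f^v(\psi(\cdot),z)\bigr)(\bar u),\qquad K=H-A.
\end{equation}
We call $\bar x$ \emph{regular} if $H$ is nonsingular and the Hessian inside the expectation exists almost surely. Fatou's lemma then shows that $A$ is finite and $K\succeq0$. A change of parametrization transforms all three matrices by the same congruence, because the additional first-order terms have mean zero at a critical point.

\begin{definition}\label{def:fragile}
A regular critical point is
\begin{itemize}
\item a \emph{persistent minimizer} if $A\succeq0$, which includes the case of a zero-dimensional manifold;
\item a \emph{persistent saddle} if $Kw=0$ and $w^\top Aw\le0$ for some $w\ne0$;
\item \emph{fragile} otherwise.
\end{itemize}
\end{definition}
In the first case $H\succ0$, and in the second $H$ has a negative eigenvalue.

\begin{proposition}\label{prop:regular}
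Under Assumptions~\ref{a:loss} and~\ref{a:tilt}, almost surely $F^v$ has finitely many critical points in $\cX$, and all are regular. Those with $H\succ0$ are strict local minimizers, and the others are not local minimizers.
\end{proposition}

\subsection{Empirical landscape}
Let $M$ and $M_n$ be the numbers of local minimizers of $F^v$ and $F_n^v$ in $\cX$. Probabilities refer to both the tilt and the data. The following is our main result; Appendices~\ref{app:branch}--\ref{app:fragile} prove it along with Proposition~\ref{prop:regular}.

\begin{thm}[Transfer criterion]\label{thm:main}
Suppose Assumptions~\ref{a:loss} and~\ref{a:tilt} hold.
\begin{enumerate}
\item (\textbf{Transfer}) If almost surely $F^v$ has no fragile critical point in $\cX$, then
\[
\lim_{n\to\infty}\PP(M_n=M)=1.
\]
The empirical local minimizers converge to the population ones and, with probability tending to one, lie on their active manifolds.
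\item (\textbf{Failure}) If the losses are piecewise smooth and $F^v$ has a fragile critical point in $\cX$ with positive probability, then
\[
\liminf_{n\to\infty}\PP(M_n\ge M+m)>0\qquad\text{for every }m\ge1.
\]
\end{enumerate}
\end{thm}

Call a local minimizer in $\cX$ \emph{spurious} if it is not a minimizer over $\overline\cX$. For almost every tilt, a continuous function has exactly one minimizer over a compact set. A population objective that has a local minimizer but no spurious one thus has $M=1$, and we obtain the following answer to our question.

\begin{corollary}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:tilt} hold, that the losses are piecewise smooth, and that almost surely $F^v$ has a local minimizer in $\cX$ and no spurious one. Then $\PP(F_n^v\text{ has no spurious local minimizer in }\cX)\to1$ if and only if, almost surely, no critical point of $F^v$ in $\cX$ is fragile.
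\end{corollary}

\subsection{A sharp loss whose landscape transfers}
If $K=0$, no point is fragile. This does not require a smooth loss, since kinks of codimension two contribute nothing to $K$. Given a residual $r(x,z)$, group the samples into disjoint pairs and use the \emph{paired loss}
\begin{equation}\label{eq:pair}
f_{\mathrm{pair}}(x,z,z')=\sqrt{r(x,z)^2+r(x,z')^2}.
\end{equation}
It lies within a factor $\sqrt2$ of $|r(x,z)|+|r(x,z')|$. For noiseless problems it therefore has the same solutions as the $\ell_1$ loss, and it is sharp whenever that loss is.

\begin{corollary}[Pairing]\label{cor:pair}
Let $r(\cdot,z)$ be $C^2$, with $\E|r(0,z)|<\infty$ and with gradient and Hessian bounded on each ball by a square-integrable function of $z$. Suppose $\PP(r(x,z)=0)=0$ for all but countably many $x$. If the paired loss satisfies Assumption~\ref{a:tilt}, then the conclusion of Theorem~\ref{thm:main}(1) holds for it.
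\end{corollary}

\begin{corollary}[Phase retrieval]\label{cor:pr}
Let $d\ge2$, $\|x^\star\|=1$, and $r(x,a)=\ip{a,x}^2-\ip{a,x^\star}^2$ with $a\sim N(0,I_d)$. Let $v$ have any density on the open unit ball.
\begin{enumerate}
\item For the loss $|r|$ and every $m$, the probability that $F_n^v$ has at least $m$ local minimizers stays bounded away from zero as $n\to\infty$.
\item For the paired loss, with probability tending to one, the local minimizers of $F_n^v$ on $\R^d$ are exactly $x^\star$ and $-x^\star$.
\end{enumerate}
\end{corollary}
Thus tilting alone does not remove the phenomenon found in \cite{WDJ}, whereas tilting and pairing do. Appendix~\ref{app:pair} proves both corollaries.

\subsection{The role of the tilt}
Theorem~\ref{thm:main}(1) can fail at an individual tilt.
\begin{example}\label{ex:tilt}
Let $z=(\xi_j)_{j\ge1}$ have independent entries, with $\xi_j=j/2$ with probability $1/j$ and $\xi_j=0$ otherwise. Let $\phi(0)=\phi'(0)=0$, with $\phi''=\xi_j$ on $(2^{-j},2^{1-j}]$ and $\phi''=1/2$ elsewhere. The loss $f=\phi-t^2/2$ is $C^1$ and piecewise smooth, $F=-t^2/4$, and $K=0$ almost everywhere. For each $n$, the Borel--Cantelli lemma gives $\limsup_{t\downarrow0}F_n'(t)/t=\infty$ almost surely. Fatou's lemma and the zero-one law give $\liminf_{t\downarrow0}F_n'(t)/t\le-1/2$. Hence $F_n$ has infinitely many local minimizers, while $F$ has none.
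\end{example}

In standard models, the sampling noise can take the place of the tilt. Consider $f(x,z)=|g(x,a)-b|$ with $z=(a,b)$. Suppose that $a$ ranges over a compact metric space and that $g$, $\nabla_xg$, and $\nabla_x^2g$ are jointly continuous. Suppose also that $\E|b|<\infty$ and that $b$ has a jointly continuous conditional density $p(\cdot\mid a)$. Then $F$ is $C^2$, with
\[
A=\E\bigl[\sign(g-b)\nabla^2g\bigr]\qquad\text{and}\qquad K=2\,\E\bigl[p(g\mid a)\nabla g\nabla g^\top\bigr].
\]
Here $K\succ0$ is the usual local identifiability condition.

\begin{thm}[Regression without a tilt]\label{thm:lad}
In this model, let $\bar x$ be a critical point of $F$ with $H$ nonsingular and $K\succ0$.
\begin{enumerate}
\item If $A\succ0$, then some fixed ball about $\bar x$ contains exactly one local minimizer of $F_n$ with probability tending to one.
\item If $A$ has a negative eigenvalue, as it does at every saddle, then
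\[
\liminf_{n\to\infty}\PP\bigl(F_n\text{ has a nonglobal local minimizer within }2n^{-1/2}\text{ of }\bar x\bigr)>0.
\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:lad}.

\section{Proof strategy}\label{sec:strategy}
We describe the proof of Theorem~\ref{thm:main} when $F$ is smooth. Add $\frac\rho2\|x\|^2$ to make the losses strongly convex, and put $B=A+\rho I$.

\paragraph{Persistent points.}
The Hessian of the convexified empirical objective is a singular measure. Its inverse, the Hessian $J_n$ of the Legendre transform, is bounded, and the area formula controls the number of local minimizers, integrated over tilts, by $\int\detp(I-\rho J_n)$. We know two things about $J_n$. It converges weakly to $(B+K)^{-1}$, and an expansion into mixed Monge--Amp\`ere measures shows that $J_n\preceq B^{-1}+o(1)$ in measure. If $Kw=0$, the weak limit attains this upper bound in the direction $Bw$, which forces strong convergence in that direction. This rules out minimizers near a persistent saddle. If $A\succeq0$, the upper bound lets us replace $\detp$ by the weakly continuous determinant, and the count tends to one.

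\paragraph{Fragile points.}
We examine $F_n$ in a window of width $1/n$. With probability bounded below, a prescribed finite list of kinks enters the window, while all other samples add up to a quadratic with Hessian $A$. Fragility allows us to arrange the kinks so that they create $m$ local minimizers for a common tilt. Each such window accounts for a set of tilts of volume about $n^{-d}$, and there are about $n^d$ windows. A maximal inequality shows that distant windows rarely account for the same tilt, so the volumes add up to a positive constant.

\section{Conclusion and limitations}\label{sec:conclusion}
For generic piecewise smooth weakly convex problems, the pair $(H,A)$ decides whether a critical point survives sampling unchanged. The obstruction comes from kinks of codimension one, and a loss can avoid it without losing sharpness. Our results are asymptotic in $n$ at fixed dimension, with no rates or explicit constants. Without a tilt, we treat only nondegenerate critical points of the regression model, and we omit the case where $A\succeq0$ is singular. In particular, we do not recover the bound $0.136$ of \cite{WDJ}, which concerns an untilted sphere of degenerate saddles. Finally, the failure half of the criterion uses piecewise smoothness to exclude Hessians with a Cantor part.

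\appendix
\bigskip\noindent
Appendix~\ref{app:branch} proves Proposition~\ref{prop:regular} and reduces Theorem~\ref{thm:main} to two local statements, which are proved in Appendices~\ref{app:persistent} and~\ref{app:fragile}. Appendices~\ref{app:pair} and~\ref{app:lad} treat the applications.

\section{Reduction to a single critical point}\label{app:branch}
The minimum of a tilted continuous function over a closed ball is concave in the tilt. The minimizer is unique wherever this concave function is differentiable. Using rational balls, we see that for almost every tilt all local minimizers are strict. Their number in an open set is then the largest number of disjoint closed rational balls in it whose minimum is smaller than their boundary minimum. This makes all counts below measurable.

By the strong law and (F1), almost surely $F_n\to F$ locally uniformly, and
\begin{equation}\label{eq:graph}
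v_n\in\partial F_n(x_n),\quad(x_n,v_n)\to(x,v)\qquad\Longrightarrow\qquad v\in\partial F(x).
\end{equation}
The same holds along subsequences.

\subsection{Proof of Proposition~\ref{prop:regular}}
Let $\bar x$ be a critical point of $F^{\bar v}$ with an active manifold $\cM$ of dimension $k$. In suitable orthonormal coordinates centered at $\bar x$, the manifold is the image of $\psi(u)=(u,\gamma(u))$. Split $v=(v',v'')$ accordingly and define
\[
\hF(u,s)=F(u,\gamma(u)+s)-\ip{v'',\gamma(u)+s},\qquad\tF(u)=\hF(u,0).
\]
Define $\hF_n$ and $\tF_n$ likewise. In these coordinates, $F^v$ is $\hF(u,s)-\ip{v',u}$. The transformed losses satisfy Assumption~\ref{a:loss} locally, and they are piecewise smooth if $f$ is. We include a proof of the following known consequence of identifiability \cite{DL}.

\begin{lemma}\label{lem:normal}
There is $c>0$ such that $(\nabla\tF(u),e)\in\partial\hF(u,0)$ for all $\|e\|\le c$, all $u$ near $0$, and all $v''$ near $\bar v''$.
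\end{lemma}
\begin{proof}
Let $G$ be $F^{\bar v}$ in the coordinates $(u,s)$, and put $G_0=G(\cdot,0)$. On a small ball, $G$ is $\rho$-weakly convex and its subgradients off $\{s=0\}$ have norm at least $4c$. For $\lambda\ge2\rho$ and $\|e\|\le c$, let $y^*$ minimize
\[
G(y)-\ip{(\nabla G_0(u),e),y}+\tfrac\lambda2\|y-(u,0)\|^2
\]
over this ball. The function $G+\frac\lambda2\|\cdot\|^2$ is $\lambda/2$-strongly convex and minimized at zero. Hence $\|y^*\|\le2c/\lambda+o(1)$ as $u\to0$. Fix $\lambda$ large enough that $y^*$ is interior. Optimality gives a subgradient of $G$ at $y^*$ of norm at most $3c+o(1)$, so $y^*\in\{s=0\}$. On that subspace the objective is strongly convex and stationary at $u$. Therefore $y^*=(u,0)$ and $(\nabla G_0(u),e)\in\partial G(u,0)$. Finally, $\hF-G$ is smooth with $s$-gradient $\bar v''-v''$, so the claim holds with $c/2$.
\end{proof}

For $(x,v)$ near $(\bar x,\bar v)$, it follows that $x$ is critical for $F^v$ if and only if $x=\psi(u)$ with $\nabla\tF(u)=v'$. In particular, the active manifold is locally unique. The map $(u,v'')\mapsto(\nabla\tF(u),v'')$ is $C^1$ with Jacobian $\det H$. Its critical values form a null set by Sard's theorem, and it sends null sets to null sets. By the theorems of Alexandrov and Fubini, the sample Hessians in \eqref{eq:HAK} exist almost surely for almost every $u$.

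Countably many such neighborhoods cover all pairs $(\bar x,\bar v)$ with an active manifold. Hence almost surely every critical point in $\cX$ is regular. Regular points are isolated, so compactness makes them finite in number. Lastly, Lemma~\ref{lem:normal} and weak convexity give $\hF(u,s)\ge\tF(u)+c\|s\|-C\|s\|^2$, so $H\succ0$ implies strict local minimality. A negative eigenvalue of $H$ excludes local minimality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
At a regular pair $(\bar x,\bar v)$ with $\bar x\in\cX$, the inverse function theorem provides open balls $X\ni\bar x$, $V\ni\bar v$, and $U\ni0$ with the following properties for $v\in V$.
\begin{itemize}
\item $\overline X\subset\cX$, and $F^v$ has exactly one critical point $x(v)$ in $\overline X$. It lies in $X\cap\psi(U)$ and is continuous in $v$.
\item Lemma~\ref{lem:normal} holds on $U$, and for some $\alpha>0$,
\begin{equation}\label{eq:inj}
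\|\nabla\tF(u)-\nabla\tF(u')\|\ge2\alpha\|u-u'\|\qquad\text{for }u,u'\in\overline U.
\end{equation}
\end{itemize}
We call this a \emph{branch}. Countably many branches cover all regular pairs. Let $N_n(v)$ be the number of local minimizers of $F_n^v$ in $X$. \emph{Convergence in measure} will refer to the product of Lebesgue measure and the law of the data.

\begin{proposition}\label{prop:persistent}
On the set of $v\in V$ for which $x(v)$ is a persistent minimizer, $N_n\to1$ in measure. On the set for which it is a persistent saddle, $N_n\to0$ in measure. On all of $V$, the number of local minimizers in $X\setminus\psi(U)$ tends to zero in measure.
\end{proposition}

\begin{proposition}\label{prop:fragile}
Let the losses be piecewise smooth. If $S\subset V$ has positive measure and $x(v)$ is fragile for $v\in S$, then $\liminf_n\int_S\PP(N_n(v)\ge m)\,dv>0$ for every $m$.
\end{proposition}

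Almost surely, the critical points of $F^v$ belong to finitely many branches. By \eqref{eq:graph}, all empirical critical points in $\overline\cX$ approach them. Each population local minimizer is strict, so it eventually has an empirical one nearby. The law of $v$ is absolutely continuous, and a fixed finite family of branches suffices with probability as close to one as we like. Thus Proposition~\ref{prop:persistent} gives part~(1).

For part~(2), choose a branch and a set $S$ as in Proposition~\ref{prop:fragile} on which the density of $v$ is bounded below. For large $n$, the inequality $N_n\ge m+1$ implies $M_n\ge M+m$. \qed

\section{Proof of Proposition~\ref{prop:persistent}}\label{app:persistent}
\subsection{Two lemmas on convex averages}
Let $U\subset\R^k$ be an open ball. Let $\phi(\cdot,z)$ be integrable, $1$-strongly convex, and $\ell(z)$-Lipschitz on $\overline U$, with $\E\ell^2<\infty$. Denote its population and sample averages by $\Phi$ and $\Phi_n$, and their Monge--Amp\`ere measures on $U$ by $\mu$ and $\mu_n$.

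\begin{lemma}\label{lem:decouple}
There are random measures $0\le\nu_n\le\mu_n$ with $\E\nu_n\le\mu$ and $(\mu_n-\nu_n)(U)\to0$ almost surely. For every bounded measurable $\theta(u,z)$ and every $\eps>0$, they satisfy
\[
\E\,\nu_n\Bigl\{u:\Bigl|\frac1n\sum_i\theta(u,z_i)-\E\theta(u,z)\Bigr|>\eps\Bigr\}\to0.
\]
\end{lemma}
\begin{proof}
Write $\phi_i=\phi(\cdot,z_i)$ and $\ell_i=\ell(z_i)$. By (F3),
\[
\mu_n=n^{-k}\sum_{i_1,\dots,i_k}\mathrm{MA}(\phi_{i_1},\dots,\phi_{i_k}).
\]
Let $\nu_n$ collect the terms with distinct indices. The function $\sum_j\phi_{i_j}/\ell_{i_j}$ is $k$-Lipschitz, so its Monge--Amp\`ere mass is at most $|\B_k|$. Expanding this mass gives $\mathrm{MA}(\phi_{i_1},\dots,\phi_{i_k})(U)\le C\prod_j\ell_{i_j}$. The terms with a repeated index therefore have total mass at most $Cn^{-k}(\sum_i\ell_i^2)(\sum_i\ell_i)^{k-2}=O(1/n)$.

For distinct indices, $\E\,\mathrm{MA}(\phi_{i_1},\dots,\phi_{i_k})=\mu$. Indeed, after mollification this is multilinearity of the mixed discriminant, and weak continuity and dominated convergence remove the mollification. Hence $\E\nu_n\le\mu$.

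For the last claim, condition each term of $\nu_n$ on its $k$ samples. By Chebyshev's inequality, the conditional probability that a given $u$ belongs to the displayed set tends to zero, uniformly in $u$ and in those samples.
\end{proof}

Let $T_n(y)$ maximize $\ip{y,u}-\Phi_n(u)$ over $\overline U$, and define $T$ from $\Phi$ in the same way. The map $T_n$ is $1$-Lipschitz and is the gradient of the conjugate $\Phi_n^*$. Thus $J_n=DT_n$ exists and satisfies $0\preceq J_n\preceq I$ almost everywhere. Also, $\mu_n(D)=|T_n^{-1}(D)|$ for Borel sets $D\subset U$.

\begin{lemma}\label{lem:area}
\textup{(a)} For $\rho>0$ and a Borel set $Y\subset\R^k$, let $N^Y(v)$ count the local minimizers $u\in U$ of $\Phi_n-\frac\rho2\|\cdot\|^2-\ip{v,\cdot}$ with $v+\rho u\in Y$. Then
\[
\int N^Y(v)\,dv\le\int_Y\detp(I-\rho J_n)\,dy\le|Y|.
\]
\textup{(b)} Suppose $J_n(y)$ exists, $u=T_n(y)\in U$, and $\Phi_n(u+h)\ge\Phi_n(u)+\ip{y,h}+\frac12h^\top bh-o(\|h\|^2)$ for some $b\succ0$. Then $J_n(y)\preceq b^{-1}$.
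\end{lemma}
\begin{proof}
For (b), put $J=J_n(y)$ and $u_t=T_n(y+t\xi)=u+tJ\xi+o(t)$. Fenchel's equality gives
\[
\Phi_n(u_t)-\Phi_n(u)-\ip{y,u_t-u}=t\ip{\xi,u_t}-\Phi_n^*(y+t\xi)+\Phi_n^*(y)=\tfrac12t^2\xi^\top J\xi+o(t^2).
\]
Hence $J\succeq JbJ$. The matrix $b^{1/2}Jb^{1/2}$ dominates its square, so it is at most $I$.

For (a), a local minimizer $u$ and the point $y=v+\rho u$ satisfy $u=T_n(y)$ and the inequality in (b) with $b=\rho I$. So $y$ is a preimage of $v$ under the Lipschitz map $y\mapsto y-\rho T_n(y)$, and $I-\rho J_n(y)\succeq0$ if the derivative exists. The area formula gives the first inequality. The second holds because $I-\rho J_n\preceq I$.
\end{proof}

\subsection{Proof of the proposition}
\paragraph{Step 1: Minimizers lie on the manifold.}
Apply both lemmas in $\R^d$ to $\phi=f+(\ell+1)\|\cdot\|^2/2$, on a ball containing $\overline X$. Fix a compact set $S\subset V$ and put $O_\delta=\{x:0<\dist(x,x(S))<\delta\}$. By \eqref{eq:graph}, for large $n$ and all $v\in S$, each local minimizer in $X\setminus\psi(U)$ lies in $O_\delta$. By Lemma~\ref{lem:area}(a), the tilts with a local minimizer in $O_\delta$ have measure at most $\mu_n(O_\delta)=\nu_n(O_\delta)+o(1)$. Since $\E\nu_n(O_\delta)\le\mu(O_\delta)\to0$ as $\delta\to0$, the last assertion of the proposition follows. This also settles the case $k=0$.

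\paragraph{Step 2: An upper bound on $J_n$.}
Fix $v''$. Let $\phi(u,z)$ be the loss defining $\tF$ plus $\rho(z)\|u\|^2/2$, where $\rho(z)\ge1$ is square integrable and makes $\phi$ $1$-strongly convex. Write $\rho$ and $\rho_n$ for the population and sample means of $\rho(z)$. Then
\begin{equation}\label{eq:convexify}
\tF_n=\Phi_n-\tfrac{\rho_n}2\|\cdot\|^2,\qquad B:=\E\nabla^2\phi=A+\rho I\succeq I,\qquad\nabla^2\Phi=B+K.
\end{equation}
Here the matrices at $u$ are those of the critical point $\psi(u)$ for the tilt $(\nabla\tF(u),v'')$.

Let $Q\subset U$ be a compact set of points of the same persistent type, and put $Y=\nabla\Phi(Q)$. On $Y$, we evaluate $A$, $B$, and $K$ at $T(y)$. Almost surely $T_n\to T$ locally uniformly, so $J_n$ converges weak-$*$ to $(B+K)^{-1}$ on $Y$. We claim that
\begin{equation}\label{eq:upper}
\text{the negative part of }D_n:=B^{-1}-J_n\text{ tends to zero in measure on }Y.
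\end{equation}

Let $b_R(u,z)=\nabla^2\phi(u,z)$ if this matrix exists and has norm at most $R$, and let $b_R=I$ otherwise. Write $B_R$ and $B_{R,n}$ for its population and sample means. Every subgradient of $\Phi_n$ is an average of subgradients of the summands. Hence Lemma~\ref{lem:area}(b) gives $J_n\preceq(B_{R,n}\circ T_n)^{-1}$ almost everywhere on $Y$ for large $n$. By Lemma~\ref{lem:decouple}, $B_{R,n}\circ T_n-B_R\circ T_n\to0$ in measure.

By Lusin's theorem, $B_R$ agrees with a continuous function outside a set $D$ with $\mu(D)$ arbitrarily small. We have $|T^{-1}(D)|=\mu(D)$ and $|T_n^{-1}(D)|=\nu_n(D)+o(1)$, with $\E\nu_n(D)\le\mu(D)$. Thus $B_R\circ T_n\to B_R\circ T$ in measure. Letting $R\to\infty$ proves \eqref{eq:upper}.

\paragraph{Step 3: Persistent saddles.}
Choose a measurable unit vector $w(y)$ with $Kw=0$ and $w^\top Aw\le0$. The vector $\xi=Bw$ is bounded, and $B^{-1}\xi=(B+K)^{-1}\xi=w$. Weak convergence gives $\E\int_Y\xi^\top D_n\xi\to0$. Since $D_n$ is bounded, \eqref{eq:upper} then implies $D_n\xi\to0$, that is, $J_n\xi\to w$ in measure. Wherever $I-\rho_nJ_n\succeq0$, its determinant is at most its smallest eigenvalue, so
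\[
\det(I-\rho_nJ_n)\,\xi^\top J_n\xi\le\xi^\top J_n\xi-\rho_n\|J_n\xi\|^2.
\]
The right side tends to $w^\top Aw\le0$, while $\xi^\top J_n\xi\to w^\top Bw\ge1$. Therefore $\int_Y\detp(I-\rho_nJ_n)\to0$ in probability.

\paragraph{Step 4: Persistent minimizers.}
Now $\rho B^{-1}\preceq I$. By \eqref{eq:upper}, the difference between $\detp(I-\rho_nJ_n)$ and $\det(I-\rho_nJ_n)$ tends to zero in measure. Jacobian determinants of equi-Lipschitz, uniformly convergent maps converge weak-$*$ \cite[Theorem~2.16]{AFP}. The limit map $y-\rho T(y)=\nabla\tF(T(y))$ is injective on $Y$ with positive Jacobian. Hence $\int_Y\detp(I-\rho_nJ_n)\to|\nabla\tF(Q)|$ in probability.

\paragraph{Step 5: Counting.}
Let $\widetilde N_n(v')$ count the local minimizers of $\tF_n-\ip{v',\cdot}$ in $U$. For $v'\in\nabla\tF(Q)$, any such minimizer $u$ has $v'+\rho_nu$ within $o(1)$ of the compact set $Y$, uniformly in $v'$. This follows from \eqref{eq:inj} and the analogue of \eqref{eq:graph} for $\tF_n$. Lemma~\ref{lem:area}(a) yields
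\[
\int_{\nabla\tF(Q)}\widetilde N_n\,dv'\le\int_Y\detp(I-\rho_nJ_n)\,dy+o(1).
\]
For saddles, Step~3 shows that $\widetilde N_n\to0$ in measure. For minimizers, $\widetilde N_n(v')\ge1$ eventually, so Step~4 shows that $\widetilde N_n\to1$ in measure. Exhaust each type by compact sets $Q$ and integrate over $v''$. By Step~1, $N_n\le\widetilde N_n$ outside a set of vanishing measure. Since $N_n\ge1$ eventually at a minimizer, the proof is complete. \qed

\section{Proof of Proposition~\ref{prop:fragile}}\label{app:fragile}
Fix $v''$ and keep the notation of \eqref{eq:convexify}. Let $u$ be fragile, and let $u_n\to u$ be deterministic points at which $\phi(\cdot,z)$ is almost surely differentiable. We take $u_n=u$ except in Appendix~\ref{app:lad}. Define the nonnegative convex functions
\[
R_n(h,z)=n\bigl[\phi(u_n+h/n,z)-\phi(u_n,z)\bigr]-\ip{\nabla\phi(u_n,z),h},\qquad W_n(h)=\sum_{i=1}^nR_n(h,z_i).
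\]
They describe the empirical objective at scale $1/n$:
\begin{equation}\label{eq:zoom}
n^2\bigl[\tF_n(u_n+h/n)-\tF_n(u_n)\bigr]=W_n(h)-\tfrac{\rho_n}2\|h\|^2+n\ip{\nabla\tF_n(u_n),h}.
\end{equation}
Let $\dist_r$ be the uniform distance on $\B_r$ modulo affine functions. We use three properties.
\begin{itemize}
\item[(P1)] $\E R_n(h)\le C\|h\|^2/n$ and $\E R_n(h)^2\le C\|h\|^3/n$ whenever $u_n+h/n\in U$.
\item[(P2)] Almost surely $nR_n(h)\to\frac12h^\top\nabla^2\phi(u,z)h$ locally uniformly. For rational $h$,
\[
\lim_{\eta\downarrow0}\limsup_n\,n\,\E[R_n(h);R_n(h)\le\eta]\le\tfrac12h^\top Bh.
\]
\item[(P3)] There are finitely many compact convex sets $\Lambda_j$, with sum $\Lambda$, such that $A$ is positive definite on $(\Lambda-\Lambda)^\perp$. For all $j$, $p\in\R^k$, and $r,\eps>0$,
\[
\liminf_n\,n\,\PP\bigl(\dist_r(R_n,\sigma_{\Lambda_j}(\cdot-p))\le\eps\bigr)>0.
\]
\end{itemize}

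\subsection{Part 1: The structure of the kinks}
\begin{lemma}\label{lem:structure}
Every sequence of sample sizes has a subsequence along which \textup{(P1)--(P3)} hold for almost every fragile $u$, with $u_n=u$.
\end{lemma}
\begin{proof}
\emph{Property \textup{(P1)}.} The first bound holds because $\Phi$ is $C^2$. The convex function $\E[\ell(z)(\phi(\cdot,z)-\phi(0,z))]$ is finite, so it has a second-order expansion at almost every $u$. At such a point, $\E[\ell R_n(h)]\le C\|h\|^2/n$. The second bound follows from $R_n(h)\le2\ell\|h\|$.

\emph{Jumps along lines.} Let $q(t)=\phi(u+th,z)$. At each $t$, it agrees with one of countably many $C^2$ functions $q_i$. Outside a countable set, $q$ is differentiable at $t$ and $t$ is a nonisolated point of some $\{q=q_i\}$, so $q'(t)=q_i'(t)$. A Lebesgue null set $N$ of differentiability points therefore has $D^2q(N)=|q'(N)|\le\sum_i|q_i'(N)|=0$. Thus $D^sq$ consists of atoms. Their sizes are $j_h(u+th,z)$, where $j_h(u,z)=\phi'(u;h)+\phi'(u;-h)$.

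Since $\E D^2\phi=\nabla^2\Phi\,du$, we have $\E D^s\phi=K\,du$. Let $\lambda_h$ be the measure $\PP(dz)\,h^\top D^s\phi(du,z)h$ on pairs $(u,z)$. By (F2), it is concentrated on $\{j_h>0\}$. For a measurable set $E$ of pairs, let $\kappa_{h,E}\le h^\top Kh$ be the density of the $u$-marginal of $\lambda_h|_E$. By (F2) and Fubini's theorem, for almost every $u$ and all Borel $\chi\ge0$,
\begin{equation}\label{eq:slice}
\E\sum_t\chi(t)\,(j_h1_E)(u+th,z)=\int\chi(t)\,\kappa_{h,E}(u+th)\,dt.
\end{equation}

\emph{Property \textup{(P2)}.} The first assertion holds at every regular point. For the second, Taylor's formula gives
\[
R_n(h)\ge\sum_{0<t<1/n}(1-nt)\,j_h(u+th,z).
\]
A term with $j_h>\sqrt\eta$ and $1-nt>\sqrt\eta$ forces $R_n(h)>\eta$. Put $E=\{j_h>\sqrt\eta\}$. By \eqref{eq:slice} and Lebesgue differentiation on lines, for almost every $u$,
\[
n\,\E[R_n(h);R_n(h)>\eta]\ge\int_0^{1-\sqrt\eta}(1-s)\,\kappa_{h,E}(u+sh/n)\,ds\to\frac{1-\eta}2\,\kappa_{h,E}(u).
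\]
As $\eta\downarrow0$ along a sequence, $\kappa_{h,E}\uparrow h^\top Kh$ almost everywhere. Subtracting from $n\E R_n(h)\to\frac12h^\top(B+K)h$ proves (P2).

\emph{The sets in \textup{(P3)}.} Put $\lambda=\sum_{i\le k}\lambda_{e_i}$ and $\Lambda(u,z)=\partial\phi(u,z)$, and write $D^s\phi=\Theta\,\tr D^s\phi$. For $\lambda$-almost every pair, $\Lambda(u,z)$ is not a singleton. As $t\downarrow0$, the functions $\phi_t(h)=[\phi(u+th,z)-\phi(u,z)]/t$ converge locally uniformly to $\sigma_{\Lambda(u,z)}$, so their Hessian measures converge weakly. Let $\chi(h)=(1-\|h\|)_+$, which is an average of indicators of centered balls. The Besicovitch differentiation theorem gives, $\lambda$-almost everywhere,
\[
\Theta(u,z)=\lim_{t\downarrow0}\frac{\int\chi\,D^2\phi_t}{\int\chi\,\tr D^2\phi_t}=\frac{\int\chi\,D^2\sigma_{\Lambda(u,z)}}{\int\chi\,\tr D^2\sigma_{\Lambda(u,z)}}.
\]
The last denominator is positive because the support function is not linear. Consequently, $\Theta(u,z)$ vanishes on $(\Lambda(u,z)-\Lambda(u,z))^\perp$.

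At a fragile point $K\ne0$. Let $\lambda_u$ be the conditional law of $(\Lambda(u,z),\Theta(u,z))$ given $u$ under $\lambda$, so that $K=\tr K\int\Theta\,d\lambda_u$. Let $\mathcal L(u)$ be the support of its first marginal in the Hausdorff metric. A vector orthogonal to $\Lambda'-\Lambda'$ for all $\Lambda'\in\mathcal L(u)$ belongs to $\ker K$. Hence finitely many $\Lambda_j\in\mathcal L(u)$ have a sum $\Lambda$ with $(\Lambda-\Lambda)^\perp\subset\ker K$. By fragility, $A$ is positive definite on this subspace.

\emph{The probabilities in \textup{(P3)}.} Fix a member $\mathcal O$ of a countable base for the Hausdorff topology, rational $r,\eps,\delta>0$, and a rational point $p$. Let $E_N$ consist of the pairs $(u,z)$ such that $\Lambda(u,z)\in\mathcal O$, $\ell(z)\le N$, and $\phi_t$ is defined and within $\eps$ of $\sigma_{\Lambda(u,z)}$ on $\B_r$ for all $t\le1/N$. These sets increase to $\{\Lambda(u,z)\in\mathcal O\}$. The jumps along a coordinate line sum to at most $2\ell$, so \eqref{eq:slice} gives
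\[
n\,\PP\Bigl(\bigl(u+\tfrac{p+te_i}n,z\bigr)\in E_N\text{ for some }t\in[0,\delta]\Bigr)\ge\frac1{2N}\int_0^\delta\kappa_{e_i,E_N}\bigl(u+\tfrac{p+te_i}n\bigr)\,dt.
\]
The right side tends to $\delta\kappa_{e_i,E_N}(u)/(2N)$ in $L^1_{\mathrm{loc}}$. Along a diagonal subsequence, it converges almost everywhere for all the countably many parameters. For almost every $u$, if $\mathcal O$ meets $\mathcal L(u)$, the limit is positive for some $i$ and $N$.

On the displayed event, for $n\ge N$, the function $R_n$ is within $\eps$ of $\sigma_{\Lambda'}(\cdot-p')$ on $p'+\B_r$, modulo an affine function. Here $\Lambda'\in\mathcal O$ and $\|p'-p\|\le\delta$. To obtain (P3), take $\mathcal O$ to be a small neighborhood of $\Lambda_j$, $p$ close to the desired point, $\delta$ small, and $r$ large.
\end{proof}

\subsection{Part 2: Creating many minimizers in one window}
\begin{lemma}\label{lem:wells}
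Let $\Lambda$ be compact and convex. Suppose $A$ has a negative eigenvalue and is positive definite on $(\Lambda-\Lambda)^\perp$. For every $m\ge2$, there are vectors $p\ne0$ and $\zeta$ such that
\[
G(h)=\tfrac12h^\top Ah+\sum_{i=0}^{m-1}\sigma_\Lambda(h-ip)-\ip{\zeta,h}
\]
has strict local minimizers at $0,p,\dots,(m-1)p$, and $G(0)\ne G(p)$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the span of $\Lambda-\Lambda$. Then
\begin{equation}\label{eq:coercive}
h^\top Ah\ge c\|h\|^2-C\|Ph\|^2.
\end{equation}
The seminorm $\omega(h)=\sigma_\Lambda(h)+\sigma_\Lambda(-h)$ is comparable to $\|Ph\|$. Thus $h^\top Ah$ attains a negative minimum over $\{\omega\le1\}$, say at $p_0$. The optimality condition is $-Ap_0\in\theta\,\partial\omega(p_0)$, with $\theta>0$ since $Ap_0\ne0$. Setting $p=p_0/\theta$, we get
\[
-Ap=c_+-c_-\qquad\text{for some }c_\pm\in\partial\sigma_\Lambda(\pm p).
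\]
Choose $c_0$ in the relative interior of $\Lambda$ and put $\zeta=(m-1)c_-+c_0$. At the point $jp$, the summands with $i<j$ have subgradient $c_+$, and those with $i>j$ have subgradient $c_-$. Since $jAp+jc_++(m-1-j)c_--\zeta=-c_0$ for every $j$,
\[
G(jp+y)-G(jp)\ge\tfrac12y^\top Ay+\sigma_\Lambda(y)-\ip{c_0,y}\ge\tfrac12y^\top Ay+c\|Py\|.
\]
By \eqref{eq:coercive}, this is positive for small $y\ne0$. Finally, $Pp\ne0$ because $p^\top Ap<0$. Hence $G(p)-G(0)$ is a nonconstant affine function of $c_0$, and we can make it nonzero.
\end{proof}

\begin{lemma}\label{lem:support}
Assume \textup{(P1)--(P3)}, and let $\sigma_1,\dots,\sigma_q$ be translates of the functions $\sigma_{\Lambda_j}$, with repetition allowed. For all $r,\eps>0$,
\[
\liminf_n\PP\Bigl(\dist_r\Bigl(W_n,\ \tfrac12h^\top Bh+\sum_l\sigma_l\Bigr)\le\eps\Bigr)>0.
\]
For $\eps\le1$, the affine correction on this event is bounded by a constant depending only on $r$ and the target function.
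\end{lemma}
\begin{proof}
Discard the affine $\sigma_l$, and enlarge $r$ so that none of the others is affine on $\B_r$. Call $z$ \emph{quiet} if $R_n(\cdot,z)\le\eta$ on $\B_{2r}$. A convex function on a cube is largest at a vertex. So (P1) and Markov's inequality show that $z$ is quiet with probability at least $1-C/(\eta n)$.

Fix a rational $h\in\B_{2r}$. By (P2), with Fatou's lemma for the lower bound, all limit points of $n\E[R_n(h)\mid\text{quiet}]$ approach $\frac12h^\top Bh$ as $\eta\downarrow0$. The sum of $R_n(h)$ over $n-q$ independent quiet samples has variance at most $C\eta$. Apply Chebyshev's inequality on a finite set and use (F1). For small $\eta$ and large $n$, this sum is within $\eps/2$ of $\frac12h^\top Bh$ on $\B_r$ with conditional probability at least $1/2$.

Let $Z_l=\{z:\dist_r(R_n,\sigma_l)\le\eps/(2q)\}$. By (P3), $\PP(Z_l)\ge c/n$. We may assume $\eps$ and $\eta$ are so small that no element of $Z_l$ is quiet. For $i_1<\dots<i_q$, consider the event that $z_{i_l}\in Z_l$ for all $l$, and that the other samples are quiet with a sum as above. These events are disjoint, and each implies the desired approximation. Their total probability is at least
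\[
\frac12\binom nq\Bigl(\frac cn\Bigr)^q\Bigl(1-\frac C{\eta n}\Bigr)^n,
\]
which has a positive limit. The last assertion follows from $W_n\ge0=W_n(0)$.
\end{proof}

\subsection{Part 3: Separating different windows}
Fix $0<\delta<\dist(u,\partial U)/3$. Let $\mathcal I_n^L(u_n)$ be the event that
\[
\|\zeta-\nabla\tF_n(u_n)\|\ge\alpha\|u'-u_n\|\qquad\text{whenever }L/n\le\|u'-u_n\|\le\delta\text{ and }\zeta\in\partial\tF_n(u').
\]
\begin{lemma}\label{lem:isolation}
Under \textup{(P1)}, $\liminf_n\PP(\mathcal I_n^L(u_n))\ge1-C/L$.
\end{lemma}
\begin{proof}
For each $s=2^jL\le\delta n$ with $j\ge0$, consider the convex function $W_n(sh)/s^2$ on $\B_3$. Its mean vanishes to first order at zero and has Hessian bounded uniformly in $s$ and $n$. By (F1), there are a finite set $\cN$ and $\eps>0$ with the following property: if the function is within $\eps$ of its mean on $\cN$, then its subgradients on $\B_2$ are within $\alpha/2$ of the gradient of its mean.

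By (P1), its variance at each point is at most $C/s$. So the probability of a deviation above $\eps$ at some point of $\cN$ and some scale is at most $C/L$. Suppose there is no such deviation and $|\rho_n-\rho|\le\alpha/2$. Writing $u'=u_n+sh/n$ with $1\le\|h\|\le2$, we obtain
\[
\bigl\|\zeta-\nabla\tF_n(u_n)-\nabla\tF(u')+\nabla\tF(u_n)\bigr\|\le\alpha\|u'-u_n\|.
\]
Now apply \eqref{eq:inj}.
\end{proof}

\subsection{Part 4: Proof of the proposition}
Fix $v''$ such that the section $S'=\{v':(v',v'')\in S\}$ has positive measure, and let $\mathcal B_n=\{v':N_n(v',v'')\ge m\}$. We may assume $m\ge2$. By Fatou's lemma in $v''$, it suffices to prove $\liminf_n\E|\mathcal B_n\cap S'|>0$. It is enough to do so along some subsequence of any given sequence, and we use the one from Lemma~\ref{lem:structure}. Choose a compact set $Q\subset U$ of positive measure on which (P1)--(P3) hold, with $\nabla\tF(Q)\subset S'$ and $\operatorname{diam}Q\le\delta<\dist(Q,\partial U)/3$.

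\paragraph{Step 1: One window.}
Fix $u\in Q$ and take $G$ from Lemma~\ref{lem:wells}. Choose disjoint closed balls $D_j\subset\B_r$ centered at $jp$, and $\eps\in(0,1)$, such that $G\ge G(jp)+8\eps$ on $\partial D_j$. Set
\[
\widehat G_n(h,t)=n^2\bigl[\hF_n(u+h/n,t/n)-\tF_n(u)-\ip{v',h/n}\bigr],\qquad G_n=\widehat G_n(\cdot,0).
\]
Since $\sigma_\Lambda=\sum_j\sigma_{\Lambda_j}$, Lemma~\ref{lem:support} and \eqref{eq:zoom} give the following event, of probability bounded below. There is a ball of tilts $v'$, of radius $c/n$ and within $C/n$ of $\nabla\tF_n(u)$, on which $G_n$ is within $3\eps$ of $G$ plus a constant on $\B_{r+1}$. For these tilts, $G_n\ge G_n(jp)+2\eps$ on $\partial D_j$. Weak convexity bounds the subgradients of $G_n$ on $\B_r$ by a constant.

We next include the normal variables. Let $\cN$ be a union of finite $\eta$-nets of the spheres $\partial D_j$. By Lemma~\ref{lem:normal}, $\hF$ has directional derivative at least $c$ in each unit direction $(0,e)$ at each point $(u+h_0/n,0)$. Apply Chebyshev's inequality and a finite net of directions. With probability tending to one, the corresponding derivatives of $\widehat G_n$ at $(h_0,0)$ are at least $cn/2$ for all $h_0\in\cN$ and all $e$. Such a derivative is attained by a subgradient whose first block lies in $\partial G_n(h_0)$. Weak convexity therefore gives
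\[
\widehat G_n(h,t)\ge G_n(h_0)-C\|h-h_0\|-C\|h-h_0\|^2+\tfrac{cn}2\|t\|-C\|t\|^2,
\]
with $C$ independent of $\eta$. For small $\eta$ and large $n$, it follows that $\widehat G_n>\widehat G_n(jp,0)$ on the boundary of $D_j\times\B_1$. Each of these $m$ disjoint sets contains a local minimizer in its interior. Hence the whole ball of tilts lies in $\mathcal B_n$.

\paragraph{Step 2: All windows.}
Let $\Gamma_n^L$ be the set of $(u,v')\in Q\times\mathcal B_n$ such that $\mathcal I_n^L(u)$ holds and
\[
\|v'-\nabla\tF_n(u)\|\le\frac{\alpha L}{3n},\qquad\|v'-\nabla\tF(u)\|\le n^{-1/3}.
\]
This set increases with $L$. Fix $u\in Q$. Chebyshev's inequality gives $\nabla\tF_n(u)-\nabla\tF(u)=O_{\PP}(n^{-1/2})$. By Step~1 and Lemma~\ref{lem:isolation}, for large $L$ the section of $\Gamma_n^L$ at $u$ has expected volume at least $c(u)n^{-k}$ for all large $n$. One value of $L$ works for a set of $u$ of positive measure, so Fatou's lemma gives $\liminf_nn^k\E|\Gamma_n^L|>0$.

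If $(u,v')$ and $(u',v')$ both lie in $\Gamma_n^L$, then $\|\nabla\tF_n(u)-\nabla\tF_n(u')\|<\alpha L/n$. The event $\mathcal I_n^L(u)$ then forces $\|u-u'\|<L/n$. Thus each section at a fixed $v'$ has volume at most $C(L/n)^k$, and the projection of $\Gamma_n^L$ onto the tilts has expected volume bounded below. This projection lies in $\mathcal B_n$ and within $n^{-1/3}$ of the compact set $\nabla\tF(Q)\subset S'$. Its part outside $S'$ therefore has vanishing volume. \qed

\section{Proofs of Corollaries~\ref{cor:pair} and~\ref{cor:pr}}\label{app:pair}
\begin{proof}[Proof of Corollary~\ref{cor:pair}]
The paired loss is piecewise smooth and satisfies Assumption~\ref{a:loss}. Along a line in a chart, its derivative jumps only where both residuals vanish and at least one has nonzero derivative. The zeros of one residual with nonzero derivative are countable. By independence, the other residual almost surely vanishes at none of them outside the countable exceptional set. Take $E$ to be the set of all pairs in \eqref{eq:slice}. The measure on the left is carried by a countable set, and the measure on the right has density $h^\top Kh$. Thus $K=0$ almost everywhere on each branch. Almost surely no critical point is fragile, and Theorem~\ref{thm:main}(1) applies.
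\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pr}]
We first treat both losses together. Let $\theta$ be the angle between $x-x^\star$ and $x+x^\star$. Since $r=\ip{a,x-x^\star}\ip{a,x+x^\star}$, rotational invariance gives
\[
F(x)=\|x-x^\star\|\,\|x+x^\star\|\,\Omega(\theta).
\]
For the loss $|r|$, we have $\Omega\ge2/\pi$ \cite[Appendix~A]{WDJ}. The same bound holds for the larger paired loss. Since $\|v\|<1<4/\pi$, the points $\pm x^\star$ are sharp local minimizers of $F^v$. By weak convexity, each is its own active manifold.

At other points of the axis $\R x^\star$, the function $F$ is differentiable, with gradient parallel to $x^\star$ by symmetry. Almost surely, none of them is critical for $F^v$. Off the axis, the two factors of $r$ have a nondegenerate Gaussian density depending smoothly on $x$, so $F$ is smooth.

Every subgradient $\zeta$ of either loss satisfies $\ip{\zeta,x}\ge2\ip{a,x}^2-4\ip{a,x^\star}^2-4\ip{a',x^\star}^2$, with the last term omitted for $|r|$. Averaging shows that all critical points of $F^v$, and eventually all those of $F_n^v$, have norm less than $4$. Assumption~\ref{a:tilt} holds with $\cX=\{\|x\|<4\}$.

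Next we show that $M=2$. A point off the axis lies in a half-plane $\{tx^\star+se:s>0\}$, where $e\perp x^\star$ is a unit vector. The level set of $\theta$ through it is the part with $s>0$ of the circle with center $(\cot\theta)e$ and radius $1/\sin\theta$. On this arc, $\|x-x^\star\|\|x+x^\star\|\sin\theta=2s$. Hence $F^v$ agrees on the arc with the linear function $\ip{\kappa e-\tilde v,x}$, where $\kappa=2\Omega(\theta)/\sin\theta$ and $\tilde v$ is the projection of $v$ onto the plane.

The angle $\beta$ between $\kappa e-\tilde v$ and $e$ is acute, and $\sin\beta\le\|v\|/\kappa<\sin\theta$. The only local minimizer of the linear function on the full circle has $s=(\cos\theta-\cos\beta)/\sin\theta<0$, so it is not on the arc. Thus $F^v$ has no local minimizer off the axis. Corollary~\ref{cor:pair} now gives part~(2).

For the loss $|r|$, the mountain pass theorem, applied to the coercive $C^1$ Moreau envelope of $F^v$, gives a third critical point. Almost surely it is regular and off the axis. It is not a local minimizer, so $H$, and hence $A\preceq H$, has a negative eigenvalue. Along a direction $w$, the derivative of the loss jumps by $4|\ip{a,x^\star}\ip{a,w}|$ where $\ip{a,x\mp x^\star}=0$. Let $p_\pm$ be the density of $\ip{a,x\mp x^\star}$ at zero. A change of variables in \eqref{eq:slice} gives, for almost every $x$,
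\[
w^\top Kw=4\sum_\pm p_\pm\,\E\bigl[|\ip{a,x^\star}|\ip{a,w}^2\bigm|\ip{a,x\mp x^\star}=0\bigr].
\]
Off the axis, a summand vanishes only if $w$ is parallel to the corresponding vector $x\mp x^\star$. These two vectors are linearly independent, so $K\succ0$. The third critical point is therefore fragile, and Theorem~\ref{thm:main}(2) gives part~(1).
\end{proof}

\section{Proof of Theorem~\ref{thm:lad}}\label{app:lad}
For part~(1), fix a ball of radius $\delta$ about $\bar x$. For $x$ in this ball, let $s_i\in\{\pm1\}$ be a sign of $g(x,a_i)-b_i$. The function $y\mapsto\frac1n\sum_is_i(g(y,a_i)-b_i)$ minorizes $F_n$ and equals it at $x$. The sign $s_i$ differs from its value at $\bar x$ only if $|g(\bar x,a_i)-b_i|\le C\delta$, which holds for a fraction $O(\delta)+o(1)$ of the samples. For small $\delta$ and large $n$, all these minorants therefore have Hessian at least $A/2$ on the ball. Their maximum $F_n$ is strongly convex there. It has an interior minimizer because $H\succ0$.

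For part~(2), we use Appendix~\ref{app:fragile} with $k=d$, a small ball $U$ about $\bar x$, a deterministic $\rho$, and $u_n=\bar x+\xi_n/\sqrt n$, where $\|\xi_n\|\le1$.

\paragraph{Step 1: Properties (P1)--(P3).}
Property (P1) holds because $F$ is $C^2$ and the losses are uniformly Lipschitz. The function $R_n(h)$ is a sum of two nonnegative terms. The first is, uniformly in $z$,
\[
\frac1{2n}\Bigl(h^\top\bigl[\sign(g(u_n,a)-b)\nabla^2g(\bar x,a)+\rho I\bigr]h+o(1)\Bigr).
\]
The second is $2n|g(u_n+h/n,a)-b|$ if the residual has different signs at $u_n$ and $u_n+h/n$, and zero otherwise. As $p$ is locally bounded, the second term contributes $O(\eta^2/n)$ to $\E[R_n;R_n\le\eta]$. This gives (P2).

Since $K\succ0$, there are $a_1,\dots,a_d$ in the support of $a$ with $p(g(\bar x,a_j)\mid a_j)>0$ and linearly independent gradients $\nabla g(\bar x,a_j)$. Let $\Lambda_j$ be the segment with endpoints $\pm\nabla g(\bar x,a_j)$. To place a kink near a point $h_0$, require $a$ to be near $a_j$ and $|b-g(u_n+h_0/n,a)|\le\eps/n$. This has probability at least $c/n$, which gives (P3).

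\paragraph{Step 2: A local limit estimate.}
Let $S_n=n\nabla F_n(u_n)$. Its summands $X_n$ are bounded, with mean $H\xi_n/\sqrt n+o(n^{-1/2})$ and covariance tending to $\Sigma=\E\nabla g\nabla g^\top\succ0$. Hence $|\E e^{i\ip{\theta,X_n}}|\le e^{-c\|\theta\|^2}$ for $\|\theta\|\le\theta_0$, with $\theta_0>0$ fixed. As in \cite{Stone}, we test against Schwartz functions $\chi$ whose Fourier transform is supported in $\B_{\theta_0}$.

Fix one such function with $0\le\chi_0\le1$ and $\chi_0(0)>0$. Fourier inversion and a covering argument show that any sum $S$ of at least $n/3$ of the summands satisfies
\begin{equation}\label{eq:conc}
\sup_w\PP(\|S-w\|\le R')\le C(R')\,n^{-d/2}\qquad\text{for every }R'>0.
\end{equation}

Let $Y_n$ be the vector of values of $W_n$ on a finite set, and let $\mathbf R_n$ be one of its summands. By (P1), $\E\|\mathbf R_n\|=O(1/n)$. Along a subsequence, $Y_n$ converges in law to some $Y$, and $\xi_n\to\xi$. For fixed $\tau$, we have
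\begin{align*}
\bigl|\E e^{i\ip{\theta,X_n}+i\ip{\tau,\mathbf R_n}}\bigr|^n&\le(e^{-c\|\theta\|^2}+C/n)^n\le Ce^{-cn\|\theta\|^2}&&\text{for }\|\theta\|\le\theta_0,\\
\E e^{i\ip{\theta,X_n}/\sqrt n+i\ip{\tau,\mathbf R_n}}&=\E e^{i\ip{\theta,X_n}/\sqrt n}\,\E e^{i\ip{\tau,\mathbf R_n}}+O(n^{-3/2})&&\text{for fixed }\theta.
\end{align*}
Fourier inversion, the central limit theorem, and dominated convergence yield, for fixed $w$,
\[
n^{d/2}\,\E\bigl[\chi(S_n+w)e^{i\ip{\tau,Y_n}}\bigr]\to c_\xi\Bigl(\int\chi\Bigr)\E e^{i\ip{\tau,Y}},
\]
where $c_\xi>0$ is the density of $N(H\xi,\Sigma)$ at zero. For $\chi\ge0$, L\'evy's continuity theorem lets us replace the exponential by any bounded continuous function.

Apply this to $\chi_0$ and $\|\cdot\|^2\chi_0$. Fix $R$ so large that $(1-\|\cdot\|^2/R^2)\chi_0$, which is at most $1_{\B_R}$, has positive integral. Then, for every $w$ and every bounded continuous $\Theta\ge0$,
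\begin{equation}\label{eq:llt}
\liminf_nn^{d/2}\,\E\bigl[\Theta(Y_n);\|S_n+w\|\le R\bigr]\ge c\,\E\Theta(Y).
\end{equation}

\paragraph{Step 3: One window.}
Take $G$ from Lemma~\ref{lem:wells} with $m=2$, and replace it by $s^2(G(h/s)-G(0))$ for a large integer $s$. Each support function now appears $s$ times, so Lemma~\ref{lem:support} still applies. The depths of the two wells and the gap between their values are of order $s^2$. The wells lie in a ball $\B_r$ with $r=O(s)$. For large $s$, any continuous function within $1$ of $G+\ip{y,\cdot}$ on $\B_r$, with $\|y\|\le R$, therefore has two local minimizers with different values.

By (F1), choose $\eps>0$ and a finite set $\cN\subset\B_{r+1}$ such that a convex function within $4\eps$ of $G+\frac\rho2\|\cdot\|^2$ on $\cN$ is within $1$ of it on $\B_r$. The affine correction in Lemma~\ref{lem:support} is bounded. So along a further subsequence there is a fixed $w$, with $\|w\|\le C$, such that $W_n$ is within $3\eps$ of $G+\frac\rho2\|\cdot\|^2+\ip{w,\cdot}$ on $\cN$ with probability bounded below. Apply \eqref{eq:llt} with $\Theta$ equal to one on this event and zero when the distance exceeds $4\eps$.

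In view of \eqref{eq:zoom}, we have shown the following for $R'=R+C$. Let $\mathcal E_n(u)$ be the event that $n\|\nabla F_n(u)\|\le R'$ and $F_n$ has a nonglobal local minimizer within $r/n$ of $u$. Then every sequence $(\xi_n)$ has a subsequence along which $n^{d/2}\PP(\mathcal E_n(u_n))$ is bounded below. Consequently,
\[
\PP(\mathcal E_n(u))\ge cn^{-d/2}\qquad\text{for all large }n\text{ and all }\|u-\bar x\|\le n^{-1/2}.
\]

\paragraph{Step 4: All windows.}
If $\mathcal I_n^L(u)$ fails, one of the centered sums in the proof of Lemma~\ref{lem:isolation} exceeds its tolerance. One half of the sample then contributes at least half of that deviation. For each half, this has probability at most $C/L$. Conditioning on that half and applying \eqref{eq:conc} to the other gives
\[
\PP\bigl(\mathcal E_n(u)\setminus\mathcal I_n^L(u)\bigr)\le CL^{-1}n^{-d/2}.
\]
Fix a large $L>2R'/\alpha$. Consider the random set of $u$ within $n^{-1/2}$ of $\bar x$ for which both $\mathcal E_n(u)$ and $\mathcal I_n^L(u)$ hold. Its expected volume is at least $cn^{-d}$. Any two of its points have gradients within $2R'/n<\alpha L/n$ of each other, so its diameter is at most $L/n$ and its volume is at most $Cn^{-d}$. It is therefore nonempty with probability bounded away from zero. \qed

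\end{document}
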